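# Structural Controllability under Simultaneous Failures: A Short Proof of the Joint Controllability Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, leader-follower networks in which both links and followers may fail are considered. Rahimian and Aghdam showed that the joint controllability degree of such a network is the smaller of its link and agent controllability degrees. This theorem is proved here, for any number of leaders, by a one-paragraph induction which requires no lemma. The same induction shows that the link controllability degree in the formula can be replaced by the least in-degree of a follower. Their further statement on jointly critical digraphs is then examined, and a digraph with sixteen vertices is given for which it fails. Lastly, it is proved that for an agent-critical digraph the conclusion of that statement holds if and only if the link and agent controllability degrees are equal.

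## 1 Introduction

In a leader-follower multi-agent system, a few agents receive external inputs and the others are steered through a communication network. The controllability of such systems is studied by Tanner [1]. When the non-zero gains can be chosen freely, the question is one of structural controllability in the sense of Lin [2], and its preservation under the loss of links or of agents is investigated in [3]. Rahimian and Aghdam [4] allow both kinds of loss at once. Their main general result [4, Theorem 5] is the formula

$$jc=\min\{lc,ac\}, \tag{1}$$

where $lc$, $ac$ and $jc$ are the least numbers of failures that destroy controllability when the failures are links, agents, or a mixture of the two, respectively.

Related questions have a long history for undirected graphs. Whitney [5] shows that vertex connectivity is at most edge connectivity, and Beineke and Harary [6] study cuts made of both vertices and edges. Erveš and Žerovnik [7, Proposition 3.1] deduce from Whitney's inequality that tolerance to a vertex failure can be traded for tolerance to an edge failure. The complexity of finding mixed cuts is treated in [8]. These results do not give (1), because the analogue of Whitney's inequality is false for rooted digraphs: a leader linked to $n$ otherwise isolated followers has $lc=1$ and $ac=n$.

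The aim of this paper is to give a simpler proof of (1). The only earlier proof known to the author is that of [4]. It takes a smallest mixed failure set and passes to the heads of all its links at once. It then uses minimality twice to identify these heads with the unreachable agents, determines the links that enter them, and bounds an in-degree by sorting links into three classes. The ideas of passing to heads and of counting incoming links are retained from [4]. The change is to replace *one link at a time*. Only one vertex is then ever in doubt, and the analysis of the unreachable set disappears. Replacing an edge by one of its ends is a standard device in proofs of Whitney's inequality, and restoring a vertex through a surviving neighbor is the usual expansion argument; see [9, Chapter 4], and [10, Section 4] for a directed form.

The other principal statement of [4], its Theorem 8, uses (1) to describe all the failure patterns tolerated by a *jointly critical* digraph. That statement is false as it stands. A counterexample is given below, together with the exact additional condition under which it is true.

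The paper is organized as follows. Section 2 fixes the notation. Formula (1) is proved in Section 3.1, and jointly critical digraphs are treated in Section 3.2. Section 4 contains concluding remarks.

## 2 Preliminaries and Notation

### 2.1 *Information Flow Digraphs*

An *information flow digraph* is a finite digraph $\mathscr{G}=(\mathscr{V},\mathscr{E})$ without parallel edges, together with a non-empty root-set $\mathscr{R}\subsetneq\mathscr{V}$ which no edge enters. The vertices in $\mathscr{R}$ are the *leaders*, the other vertices are the *followers*, and the edges are the *links*. The link $(\tau,\nu)$ has *tail* $\tau$ and *head* $\nu$. Self-loops have no effect on reachability and are omitted, as in [4]. A follower is *reachable* if some directed path leads to it from a leader.

In the model of [4], the leaders are driven by external inputs. Each follower obeys $\dot x_i=\sum_j\alpha_{ij}x_j$, where $\alpha_{ii}\neq0$ and, for $j\ne i$, $\alpha_{ij}\neq 0$ exactly when there is a link from agent $j$ to agent $i$. The system is structurally controllable if and only if every follower is reachable [4, Theorem 1]. This criterion serves only to translate the problem into graph terms, and all statements below concern reachability.

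### 2.2 *Controllability Degrees*

**Definition 1** *A* failure set *is a set $\mathscr{F}$ of followers and links. The digraph $\mathscr{G}-\mathscr{F}$ is obtained by deleting its members, where each follower is deleted together with its incident links. The set $\mathscr{F}$ is* disabling *if $\mathscr{G}-\mathscr{F}$ has an unreachable follower, or has no follower at all.*

The last clause is the convention of [4, Remark 3 and Lemma 2], under which the loss of all followers counts as a loss of controllability.

**Definition 2** *The* link controllability degree *$lc(\mathscr{G})$ is the least size of a disabling set of links. The* agent controllability degree *$ac(\mathscr{G})$ is the least size of a disabling set of followers, and a disabling set of $ac(\mathscr{G})$ followers is called a* critical agent-set.

**Definition 3** *For integers $r,s\geqslant0$, the digraph $\mathscr{G}$ is* joint $(r,s)$-controllable *if no disabling set has at most $r$ links, at most $s$ followers, and fewer than $r+s$ members. The* joint controllability degree *$jc(\mathscr{G})$ is the largest $t$ such that $\mathscr{G}$ is joint $(r,s)$-controllable whenever $r+s\leqslant t$.*

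The failure sets tested by the pairs with $r+s\leqslant t$ are exactly those with fewer than $t$ members. Hence $jc(\mathscr{G})$ is the least size of a disabling set.

Let $d(\mathscr{G})$ denote the least in-degree of a follower. The links entering a follower form a disabling set, so $lc(\mathscr{G})\leqslant d(\mathscr{G})$. The argument $\mathscr{G}$ is dropped when it is clear from the context.

## 3 Joint Controllability

### 3.1 *Joint Controllability Degree*

The next theorem contains (1).

**Theorem 1** *For every information flow digraph,*

$$jc=\min\{lc,ac\}=\min\{d,ac\}.$$

**Proof.** Since $jc\leqslant\min\{lc,ac\}\leqslant\min\{d,ac\}$, it suffices to show that no failure set $\mathscr{F}$ with $|\mathscr{F}|<\min\{d,ac\}$ is disabling. Use induction on the number of links in $\mathscr{F}$. If there are none, the claim follows from $|\mathscr{F}|<ac$. Otherwise, replace one link of $\mathscr{F}$ by its head $\nu$. The new set is no larger and has fewer links, so it is not disabling. Deleting it leaves $\mathscr{G}-\mathscr{F}-\nu$. Hence $\mathscr{G}-\mathscr{F}$ has followers, and all of them except possibly $\nu$ are reachable. If $\nu$ survives in $\mathscr{G}-\mathscr{F}$, then so does a link into $\nu$, because $\nu$ has more than $|\mathscr{F}|$ incoming links in $\mathscr{G}$ and each member of $\mathscr{F}$ destroys at most one of them. The tail of that link is a leader or a reachable follower, so $\nu$ is reachable too. ■

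**Remark 1** *The head $\nu$ is a follower because no link enters $\mathscr{R}$, and the failure of another follower destroys at most one link into $\nu$ because there are no parallel links. No further assumption is made. In particular, the proof covers any number of leaders, digraphs that are uncontrollable to begin with, and digraphs in which every follower is linked to a leader.*

**Remark 2** *By the second equality, $jc$ is determined by $ac$ and the in-degrees, so no minimum link cut has to be computed.*

### 3.2 *Jointly Critical Digraphs*

The following classes are introduced in [4, Definition 4, Lemmas 4 and 5, and Theorem 8].

**Definition 4** *The* agent controllability index *of a link $\epsilon$ is $\rho(\epsilon)=ac(\mathscr{G})-ac(\mathscr{G}-\epsilon)$. The digraph $\mathscr{G}$ is* agent-critical *if $\rho(\epsilon)=1$ for every link $\epsilon$ whose tail is a leader. It is* link-critical *if it has a critical agent-set in which every member is the tail of a link with non-zero index. It is* jointly critical *if it has both properties.*

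Theorem 8 of [4] asserts that every jointly critical digraph satisfies $jc=ac=lc$, and that for all $r,s\geqslant0$,

$$\mathscr{G}\text{ is joint }(r,s)\text{-controllable}\iff r+s\leqslant jc. \tag{2}$$

The next example shows that both assertions can fail.

**Example 1** *A Jointly Critical Digraph with $lc>ac$.*

Take one leader $\ell$ and five disjoint triples of followers $\mathscr{T}_i=\{x_i,y_i,z_i\}$, each carrying all six links between its vertices. Add the links $\epsilon_i=(a_i,x_i)$, $(b_i,y_i)$ and $(b_i,z_i)$, where the *feeders* $a_i$ and $b_i$ are given by the following table.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_i$ | $\ell$ | $\ell$ | $\ell$ | $x_1$ | $x_2$ |
| $b_i$ | $x_3$ | $x_1$ | $x_2$ | $x_2$ | $x_1$ |

The two feeders of each triple are distinct and lie outside it, and every follower has in-degree 3.

*a) $ac=2$.* The set $\{x_1,x_2\}$ cuts off $\mathscr{T}_4$. Now delete a single follower $w$. Every surviving feeder is $\ell$ or is linked from $\ell$. If $w\in\mathscr{T}_i$, both feeders of $\mathscr{T}_i$ survive, and each remaining vertex of $\mathscr{T}_i$ is linked from one of them. If $w\notin\mathscr{T}_i$, the triple is intact and at least one of its feeders survives. In both cases the surviving vertices of $\mathscr{T}_i$ are reachable.

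*b) $lc=3$.* A disabling set of links contains every link that enters the set of unreachable followers. Since $d=3$, it therefore suffices to show that at least three links enter each non-empty set $\mathscr{U}$ of followers. If $x_1,x_2,x_3\in\mathscr{U}$, then $\epsilon_1,\epsilon_2,\epsilon_3$ do so.

Otherwise, some $\mathscr{T}_i$ meets $\mathscr{U}$ and has both feeders outside $\mathscr{U}$. Indeed, if $\mathscr{U}$ contains none of $x_1,x_2,x_3$, any triple that meets $\mathscr{U}$ will do. If it contains some but not all of them, there is an $i\leqslant3$ with $x_i\in\mathscr{U}$ and $b_i\notin\mathscr{U}$, because $x_i\mapsto b_i$ permutes these three vertices cyclically. Put $k=|\mathscr{T}_i\cap\mathscr{U}|\in\{1,2,3\}$. Each of these $k$ vertices receives one link from a feeder and $3-k$ links from $\mathscr{T}_i\backslash\mathscr{U}$. This gives $k(4-k)\geqslant3$ links entering $\mathscr{U}$.

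*c) The digraph is jointly critical.* By (b), all followers of $\mathscr{G}-\epsilon_i$ are reachable, whereas deleting $b_i$ from $\mathscr{G}-\epsilon_i$ cuts off $\mathscr{T}_i$. Thus $ac(\mathscr{G}-\epsilon_i)=1$ and $\rho(\epsilon_i)=1$ for every $i$. The links leaving the leader are $\epsilon_1,\epsilon_2,\epsilon_3$, so $\mathscr{G}$ is agent-critical. The members of the critical agent-set $\{x_1,x_2\}$ are the tails of $\epsilon_4$ and $\epsilon_5$, so $\mathscr{G}$ is link-critical.

By Theorem 1, $jc=ac=2<3=lc$. Moreover, $\mathscr{G}$ is joint $(3,0)$-controllable by (b), which violates (2).

**Remark 3** *The error arises in [4, Lemma 5], which claims that $jc=lc$ for link-critical digraphs. Its proof selects, for each member of a critical agent-set, an outgoing link of non-zero index, and takes the selected links to form a disabling set. However, these links may endanger different parts of the network, as $\epsilon_4$ and $\epsilon_5$ do in Example 1.*

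The next theorem identifies the missing condition, and does not require link-criticality. An undirected counterpart of its "if" part is noted in [7, Section 3].

**Theorem 2** *If an information flow digraph $\mathscr{G}$ is agent-critical, then $jc=ac\leqslant lc$. Moreover, such a digraph satisfies* (2) *for all $r,s\geqslant0$ if and only if $lc=ac$.*

**Proof.** No follower is linked from two leaders. Otherwise, deleting one of the two links would not change reachability after any failure of followers, and that link would have index 0.

Consider a follower of in-degree $d$, and let $\mathscr{A}$ be the set of followers that have a link to it. If no leader has a link to it, then $\mathscr{A}$ is disabling and $ac\leqslant d$. If it receives a link $\epsilon$ from a leader, then $\mathscr{A}$ is disabling in $\mathscr{G}-\epsilon$, and $ac=ac(\mathscr{G}-\epsilon)+1\leqslant|\mathscr{A}|+1=d$. Theorem 1 now gives $jc=ac\leqslant lc$.

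Every digraph is joint $(lc,0)$-controllable, so (2) forces $lc\leqslant jc$, and hence $lc=ac$. Conversely, suppose that $lc=ac=t$, so that $jc=t$. By Definition 3, it remains to find, for each pair with $r+s>t$, a disabling set with at most $r$ links, at most $s$ followers, and at most $t$ members.

If $r=0$, a critical agent-set is such a set. If $r\geqslant1$, take a disabling set $\mathscr{L}$ of $t$ links and a follower $\nu$ that is unreachable in $\mathscr{G}-\mathscr{L}$. Keep $k=\min\{r,t\}$ links of $\mathscr{L}$, including the link from a leader to $\nu$ if $\mathscr{L}$ contains one. Every other link of $\mathscr{L}$ has an end that is a follower different from $\nu$; replace the link by that end. Deleting the resulting set destroys all links of $\mathscr{L}$ and spares $\nu$, so this set is disabling. It has $k\leqslant r$ links and at most $t-k\leqslant s$ followers, as required. ■

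**Corollary 1** *A jointly critical digraph satisfies the conclusions of [4, Theorem 8] if and only if it has a disabling set of at most $ac$ links. In particular, it satisfies them whenever the links selected as in Remark 3 do form a disabling set.*

**Proof.** The stated condition is $lc\leqslant ac$, and Theorem 2 applies. ■

## 4 Conclusions

The formula $jc=\min\{lc,ac\}$ was proved for all information flow digraphs by exchanging one failed link at a time for its head. The argument needs only the definitions and a count of the links entering one vertex, and it also yields $jc=\min\{d,ac\}$. It was then shown that joint criticality alone does not force the tolerated pairs $(r,s)$ to be exactly those with $r+s\leqslant jc$. For agent-critical digraphs, and hence for jointly critical ones, this description is valid precisely when the link and agent controllability degrees coincide.

## References

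[1] H. G. Tanner, On the controllability of nearest neighbor interconnections, *Proc. 43rd IEEE Conference on Decision and Control*, 2004.

[2] C.-T. Lin, Structural controllability, *IEEE Transactions on Automatic Control* 19 (1974) 201–208.

[3] S. Jafari, A. Ajorlou, A. G. Aghdam, Leader localization in multi-agent systems subject to failure: A graph-theoretic approach, *Automatica* 47 (2011) 1744–1750.

[4] M. A. Rahimian, A. G. Aghdam, Structural controllability of multi-agent networks: Robustness against simultaneous failures, arXiv:1611.10007, 2016. Statement numbers refer to this version.

[5] H. Whitney, Congruent graphs and the connectivity of graphs, *American Journal of Mathematics* 54 (1932) 150–168.

[6] L. W. Beineke, F. Harary, The connectivity function of a graph, *Mathematika* 14 (1967) 197–202.

[7] R. Erveš, J. Žerovnik, Mixed connectivity of Cartesian graph products and bundles, *Ars Combinatoria* 124 (2016) 49–64; arXiv:1002.2508.

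[8] É. Bonnet, S. Cabello, The complexity of mixed-connectivity, arXiv:2010.04799, 2020.

[9] D. B. West, *Introduction to Graph Theory*, 2nd ed., Prentice Hall, 2001.

[10] H. Chu, B. Park, H. Ryu, Connectivity keeping paths in digraphs, arXiv:2608.25240, 2026.
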